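# Steepest descent and conjugate gradient methods with exact line search can fail to minimize a smooth convex function that has a minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for line search methods usually assume a bounded level set. We show that, under exact line search, the existence of a minimizer cannot replace this assumption, even for convex objectives. We construct a $C^\infty$ convex function on $\mathbb R^3$, with Lipschitz gradient and a minimizer, on which steepest descent fails from a nonempty open set of starting points. The steps are unique and the gradients tend to zero, but the values stay bounded away from the minimum. Steepest descent cannot fail in this way in the plane or on real-analytic convex functions. We then give an example in $\mathbb R^7$, with one starting point, for each deterministic conjugate gradient rule whose coefficient lies between zero and a fixed multiple of the Fletcher–Reeves coefficient whenever successive gradients are nearly orthogonal. This covers the classical formulas. Limited-memory BFGS and subspace minimization over the gradient and recent steps fail in a dimension linear in the memory. Finally, under exact line search, no deterministic direction rule with an angle condition has an iteration bound in terms of the Lipschitz constant, the initial distance and the accuracy in function value, even on $\mathbb R^3$ with bounded level sets.

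**KEYWORDS** conjugate gradient method, convex optimization, counterexample, exact line search, steepest descent

**MSC CLASSIFICATION** 65K05, 90C25, 90C30

## 1 | INTRODUCTION

### 1.1 | Conjugate gradient method

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, and write $\omega_k=\nabla f(x_k)$. A conjugate gradient (CG) method for minimizing $f$ has the form

$$x_{k+1}=x_k+l_kd_k,\qquad d_0=-\omega_0,\qquad d_k=-\omega_k+\beta_kd_{k-1}. \tag{1}$$

Taking $\beta_k=0$ gives Cauchy's steepest descent method [1]. With $y_{k-1}=\omega_k-\omega_{k-1}$, the Fletcher–Reeves (FR) [2] and Polak–Ribière–Polyak (PRP) [3, 4] coefficients are

$$\beta_k^{\rm FR}=\frac{\|\omega_k\|^2}{\|\omega_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{\omega_k^\top y_{k-1}}{\|\omega_{k-1}\|^2}.$$

The line search is called exact when $l_k$ minimizes $f(x_k+ld_k)$. In that case $\omega_k^\top d_{k-1}=0$ and $d_{k-1}^\top y_{k-1}=\|\omega_{k-1}\|^2$. The Dai–Yuan and conjugate descent formulas then reduce to FR. The Hestenes–Stiefel, Liu–Storey, Dai–Liao and Hager–Zhang formulas reduce to PRP. We call these eight formulas *classical* and refer to [5] for their definitions.

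Yuan et al. [6] recently proposed the Dai-Liao-style hybrid coefficient

$$\beta_k^{\rm iDLHCG}=\max\{0,\min\{\beta_k^{\rm idlhcg},\hat\beta_k\}\}. \tag{2}$$

Here $\hat\beta_k$ is free, and $\beta_k^{\rm idlhcg}$ is an explicit expression bounded above by $\|\omega_k\|/(\nu\|d_{k-1}\|)$, with $\nu>1$. For every choice of $\hat\beta_k$, the directions satisfy the angle condition

$$-\omega_k^\top d_k\ge c\,\|\omega_k\|\|d_k\|>0 \tag{3}$$

with $c=(\nu-1)/(\nu+1)$.

### 1.2 | Convergence without bounded level sets

The two halves of [6] rest on different hypotheses. The CG method is shown to satisfy $\liminf\|\omega_k\|=0$ when the initial level set is bounded. Its extension to monotone equations adds the projection step of Solodov and Svaiter [7], and there the solution set need only be nonempty. A convex function has a monotone gradient, so both methods apply to it. This suggests asking whether a solvable convex problem is solved without the projection step.

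For steepest descent with Armijo-type steps, the answer is yes, by Burachik et al. [8] and Kiwiel and Murty [9]. For exact line search, Gonzaga [10] and Bolte and Pauwels [11] constructed planar convex functions on which the iterates do not converge. Those iterates are bounded, however, and their values do tend to the minimum. Powell's example of failure of the PRP method [12] is nonconvex.

It is also well known that an unbounded sequence with vanishing gradients need not minimize a convex function; see Auslender and Crouzeix [13] and, in connection with descent algorithms, Todd [14]. To our knowledge, it has not been shown that steepest descent or a classical CG method can generate such a sequence when a minimizer exists.

### 1.3 | Motivation and main contributions

We consider three questions about exact line search on smooth convex functions with a minimizer. (i) Does steepest descent always approach the minimum value? (ii) Does a conjugate coefficient, or a longer memory, guarantee this? (iii) Can the free coefficient in (2) be chosen so as to give an iteration bound in terms of the initial distance? All three answers are negative.

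- **Steepest descent.** It can fail on a $C^\infty$ convex function of three variables with Lipschitz gradient, from an open set of starting points (Theorem 1). The dimension cannot be lowered, and $C^\infty$ cannot be improved to real-analytic (Theorem 2).
- **CG and finite memory.** Each rule that is admissible in the sense of Definition 1 fails for some function and starting point in $\mathbb R^7$ (Theorem 3). This includes the classical formulas, and (2) with a classical $\hat\beta_k$. Limited-memory BFGS and finite-memory subspace minimization fail in higher dimensions (Corollary 1).
- **Complexity.** For every deterministic rule satisfying (3), including (2) with any deterministic $\hat\beta_k$, the iteration count has no bound in terms of the Lipschitz constant, the initial distance and the accuracy. This holds even in $\mathbb R^3$ with bounded level sets (Theorem 4).

These results do not contradict [6], where the Wolfe line search is used. In fact, under (3) the Wolfe search does approach the minimum value (Proposition 1), so the failures come from minimizing exactly.

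Section 2 treats steepest descent, Section 3 treats CG methods, and Section 4 concludes.

## 2 | THE STEEPEST DESCENT METHOD

### 2.1 | Algorithm framework and properties

A *rule* is a deterministic map that computes $d_k$ from the data $(x_i,f(x_i),\omega_i)$, $i\le k$.

**Algorithm 1** (descent with exact line search). Given $x_0$, repeat the following for $k=0,1,\dots$

1. If $\omega_k=0$, stop.
2. Compute $d_k$ by the rule.
3. Let $x_{k+1}$ minimize $f$ on $\{x_k+ld_k:l\ge0\}$.

**Assumption 1.** The function $f$ is convex and continuously differentiable, and it attains its minimum $f^*$.

**Assumption 2.** The function $f$ is $C^\infty$, and $\nabla f$ is Lipschitz continuous on $\mathbb R^n$.

We will repeatedly use one consequence of convexity. If $\nabla f(x)$ is orthogonal to a subspace $V$ and $\nabla^2f(x)$ is positive definite on $V$, then $x$ is the unique minimizer of $f$ on $x+V$.

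Each example is built by choosing the trajectory first and the function afterwards, as in [11, 15]. The next lemma supplies the function. It smooths a maximum of nearly affine pieces, a standard device in lower bounds [16].

**Lemma 1.** *Let $n\ge2$, and let $I$ be finite or countable. For $k\in I$, let $x_k,\omega_k\in\mathbb R^n$ and $b_k\in\mathbb R$, with $0<\|\omega_k\|\le1$. Adjoin an index $*$, with a point $x_*$ and with $b_*=0$, $\omega_*=0$. Put*

$$\Gamma_{kj}=b_j-b_k-\omega_k^\top(x_j-x_k).$$

*Suppose that, for some $\rho>0$,*

$$\Gamma_{kj}\ge\rho(\|\omega_j\|+\|\omega_k\|)\quad\text{for all distinct }j,k\in I\cup\{*\}, \tag{4}$$

$$\inf_{j\ne k}\frac{\Gamma_{kj}}{\|x_j-x_k\|}>0\quad\text{for each }k\in I. \tag{5}$$

*Then there is a function $f$ satisfying Assumptions 1 and 2 with $f(x_*)=f^*=0$ and*

$$f(x_k)=b_k,\qquad\nabla f(x_k)=\omega_k,\qquad\nabla^2f(x_k)\succ0\qquad(k\in I).$$

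*Its gradient is $(C_n/\rho)$-Lipschitz, where $C_n$ depends only on $n$. If $I$ is finite, $f$ can be chosen with bounded level sets.*

*Proof.* Let $\chi$ be a radial $C^\infty$ probability density, positive at the origin and supported in the ball of radius $\rho/8$. By (5), for each $k\in I$ we can choose $\eta_k\in(0,\|\omega_k\|]$ such that $\eta_k\|x_j-x_k\|\le\Gamma_{kj}/2$ for all $j\ne k$. Define

$$A_k(x)=b_k+\omega_k^\top(x-x_k),\qquad \psi_k(x)=\eta_k\Big(\|x-x_k\|-\int\|z\|\chi(z)\,dz\Big).$$

Then

$$\psi_k\text{ is convex and }\eta_k\text{-Lipschitz},\qquad-\eta_k\rho/8\le\psi_k(x_k)\le0. \tag{6}$$

Set $B_k=A_k+\psi_k$, $B_*=0$ and $F=\sup_{k\in I\cup\{*\}}B_k$. For $j\ne k$, (4) and (6) give

$$B_j(x_j)-B_k(x_j)\ge\tfrac12\Gamma_{kj}-\tfrac\rho8\|\omega_j\|\ge\tfrac{3\rho}8(\|\omega_j\|+\|\omega_k\|).$$

The function $B_j-B_k$ is $2(\|\omega_j\|+\|\omega_k\|)$-Lipschitz. It is therefore positive on the closed ball of radius $\rho/6$ about $x_j$, and $F=B_j$ on that ball. In particular $F$ vanishes near $x_*$. Thus $F$ is finite, convex, nonnegative and $2$-Lipschitz.

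Let $f=F*\chi$. This function is convex, nonnegative and $C^\infty$, and $f(x_*)=0$. Its gradient has Lipschitz constant at most $2\|\nabla\chi\|_{L^1}$. This equals $C_n/\rho$ when $\chi$ is obtained by rescaling a fixed profile.

Near $x_k$ we have $f=A_k+\psi_k*\chi$. The second term is radial about $x_k$ and vanishes there. Hence its gradient at $x_k$ is zero and its Hessian is a multiple of the identity. The trace of this Hessian is $\eta_k(n-1)\int\|z\|^{-1}\chi(z)\,dz>0$.

If $I$ is finite, first replace $F$ by $\max\{F,\eta(\|x-x_*\|-\rho)\}$. For small $\eta\in(0,1]$, this changes nothing on the balls above. Jensen's inequality gives $f\ge F$, so the level sets of $f$ are bounded. □

*Remark 1.* The $\psi_k$ may be replaced by any functions satisfying (6), and the support of $\chi$ may be made smaller. The resulting $f$ still satisfies Assumptions 1 and 2, has $f(x_*)=f^*=0$, and equals $A_k+\psi_k*\chi$ near $x_k$.

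### 2.2 | Convergence analysis

The trajectory will follow a widening zigzag in which every three consecutive vertices span a supporting plane of the convex hull. Long steps along the edges alternate with short steps normal to these planes.

Choose unit vectors $E_0,E_1,W\in\mathbb R^3$ with

$$E_0^\top E_1=\tfrac14,\qquad E_0^\top W=E_1^\top W=-\tfrac15.$$

They exist and form a basis, because this Gram matrix is strictly diagonally dominant. Put $E_j=E_{j\bmod2}$ and

$$v_j=(4^j-2^j)E_j+2^jW,\qquad t_j=\frac{v_{j+1}-v_j}{\|v_{j+1}-v_j\|}\qquad(j\ge0).$$

**Lemma 2.** *There are $c_0>0$, an integer $J_0$ and unit vectors $u_j$ such that, for $j\ge J_0$:*

*(i) $u_j\perp t_{j-1},t_j$, and $u_i^\top u_j\ge3/4$ for all $i\ge J_0$;*

*(ii) $t_j^\top(v_i-v_j)\ge c_02^j\max\{1,4^{i-j}\}$ for all $i\ge0$ with $i\ne j$;*

*(iii) $u_j^\top(v_i-v_j)\ge c_02^j\max\{1,4^{i-j}\}$ for all $i\ge0$ with $|i-j|\ge2$.*

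*Proof.* Let $j\ge4$, $\delta=2^{-j}$ and $\tau=2^{i-j}$. The vector

$$T_j=4^{-j}(v_{j+1}-v_j)=(4-2\delta)E_{j+1}-(1-\delta)E_j+\delta W$$

satisfies

$$\|T_j\|\le5,\qquad T_j^\top E_j=\tfrac3{10}\delta,\qquad T_j^\top E_{j+1}\ge3,\qquad T_j^\top W=-\tfrac35+\tfrac65\delta.$$

Hence $T_j^\top v_i\ge\frac3{10}2^j[\tau^2-(2-3\delta)\tau]$, with equality for $i=j$. Subtracting gives

$$T_j^\top(v_i-v_j)\ge\tfrac3{10}2^j(\tau-1)(\tau-1+3\delta).$$

The product of the last two factors is at least $1/8$ for $\tau\le1/2$, and at least $\tau^2/4$ for $\tau\ge2$. This proves (ii).

Next put $a_j=(3/2-\delta)/(1-\delta)\in[3/2,2]$, and define $h_j$ by

$$h_j^\top E_j=a_j\delta^2,\qquad h_j^\top E_{j+1}=\delta^2,\qquad h_j^\top W=\delta^2-\tfrac52\delta.$$

Substitution yields

$$1+h_j^\top v_i=\begin{cases}(\tau-2)(\tau-\frac12),&i-j\text{ odd},\\ (\tau-1)(a_j\tau-1),&i-j\text{ even}.\end{cases}$$

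This vanishes for $|i-j|\le1$, and is at least $\frac38\max\{1,\tau^2\}$ for $|i-j|\ge2$. Moreover, $2^jh_j$ converges to a nonzero vector. So $u_j=h_j/\|h_j\|$ satisfies (i) and (iii) for suitable $J_0$ and $c_0$. □

**Theorem 1.** *For every $n\ge3$, there are a function $f$ on $\mathbb R^n$ satisfying Assumptions 1 and 2 and a nonempty open set $U$ with the following property. For every $x_0\in U$, Algorithm 1 with $d_k=-\omega_k$ has a unique line minimizer at each step, and*

$$\|x_k\|\to\infty,\qquad\|\omega_k\|=O(2^{-k/2}),\qquad f(x_k)\ge f^*+1\quad\text{for all }k.$$

*Proof.* It suffices to treat $n=3$, since $f$ may be taken independent of any further variables.

*Step 1: the trajectory.* Fix a large $J\ge J_0$, and redefine $u_J$ to be $u_{J+1}$. This change will be used in Step 3. We still have $u_J\perp t_J$, and

$$u_J^\top(v_i-v_J)=u_{J+1}^\top(v_i-v_{J+1}).$$

After halving $c_0$, Lemma 2(iii) therefore holds for $j=J$ too, except at $i=J+2$, where its left side is zero.

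Define

$$z_J=v_J,\qquad z_j'=z_j+u_j,\qquad z_{j+1}=z_j'+v_{j+1}-v_j.$$

Let $x_0,x_1,x_2,\dots$ be the sequence $z_J,z_J',z_{J+1},\dots$, and let $x_*=v_0$. Prescribe the following data.

| Point | Value | Gradient |
|---|---|---|
| $z_j$ | $\frac{c_0}2+\frac32\,2^{-j}$ | $-2^{-j}u_j$ |
| $z_j'$ | $\frac{c_0}2+2^{-j}$ | $-2^{-j}t_j$ |

Each step follows the negative gradient and is orthogonal to the next gradient.

*Step 2: the hypotheses of Lemma 1.* Say that $z_i$ and $z_i'$ have stage $i$, and that $x_*$ has stage $0$. A point of stage $i$ lies within distance $i$ of $v_i$. Write $\Gamma(z,x)$ for $\Gamma_{kk'}$ when $z=x_k$ and $x=x_{k'}$.

Let $z$ have stage $j\ge J$, and let $x$ have stage $i$. Suppose that Lemma 2(ii) applies, if $z=z_j'$, or that Lemma 2(iii) applies, if $z=z_j$. Then, for $J$ large enough,

$$\Gamma(z,x)\ge c_0\max\{1,4^{i-j}\}-2^{-j}(i+j)-\tfrac{c_0}2-\tfrac32\,2^{-j}\ge\tfrac{c_0}4\max\{1,4^{i-j}\}. \tag{7}$$

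The remaining pairs are computed from Lemma 2(i).

| $z$ | $x$ | Lower bound for $2^j\Gamma(z,x)$ |
|---|---|---|
| $z_j'$ | $z_j$ | $\frac32-1+0=\frac12$ |
| $z_j$ | $z_{j-1}$ | $3-\frac32-1=\frac12$ |
| $z_j$ | $z_{j-1}'$ | $2-\frac32+0=\frac12$ |
| $z_j$ | $z_j'$ | $1-\frac32+1=\frac12$ |
| $z_j$ | $z_{j+1}$ | $\frac34-\frac32+1=\frac14$ |
| $z_j$ | $z_{j+1}'$, and also $z_{J+2},z_{J+2}'$ if $j=J$ | $0-\frac32+\frac74=\frac14$ |

For these pairs, the two gradient norms sum to at most $3\cdot2^{-j}$. Also $\Gamma(x_*,x)\ge c_0/2$ for $x\ne x_*$. Thus (4) holds for some $\rho>0$. Points of stage $i$ have norm $O(4^i)$, so (7) gives (5).

Lemma 1 now provides a function on which $\{x_k\}$ is the steepest descent sequence, with $f^*=0$ and $f(x_k)>c_0/2$.

*Step 3: an open set of starting points.* We alter $\psi_0$ and $\psi_1$ as permitted by Remark 1. Put

$$u=u_J=u_{J+1},\qquad\zeta=\eta_1/2,\qquad\Omega=\{e\perp u:\ \|e\|=1,\ \|e-t_J\|\le\zeta\},$$

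and take

$$\psi_0=0,\qquad\psi_1(x)=2^{-J}\max_{e\in\Omega}(e-t_J)^\top(x_2-x)+\zeta\,|u^\top(x-x_2)|.$$

Since $x_2-x_1$ is a positive multiple of $t_J$, we have $\psi_1(x_1)=0$, and (6) holds. Let $\Pi$ be the orthogonal projection onto $u^\perp$. Near $x_1$,

$$A_1(x)+\psi_1(x)=\text{const}+2^{-J}\|\Pi(x_2-x)\|+\zeta\,|u^\top(x-x_2)|.$$

Choose the support of $\chi$ so small that, near $x_1$, $f$ is the convolution of this expression with $\chi$.

The plane $H=x_2+u^\perp$ contains $x_1$. At points $x\in H$ near $x_1$, symmetry shows that $-\nabla f(x)$ is a positive multiple of $x_2-x$. The last term above also gives $u^\top\nabla^2f(x)u>0$ at these points.

Now start from any $\tilde x_0$ sufficiently close to $x_0$. The gradient there is $-2^{-J}u$. The search ray meets $H$ at a point $\tilde x_1$ near $x_1$, and this point is the unique line minimizer. The next search ray lies in $H$ and passes through $x_2$. Since $\nabla f(x_2)$ is parallel to $u$ and $\nabla^2f(x_2)\succ0$, the next iterate is exactly $x_2$. From then on the two trajectories agree.

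Finally, multiplying $f$ by $2/c_0$ leaves the iterates unchanged and gives the stated gap. □

The next result shows that Theorem 1 is sharp in both dimension and regularity.

**Theorem 2.** *Let Assumption 1 hold, and suppose that $n\le2$ or that $f$ is real-analytic. Then every infinite sequence generated by Algorithm 1 with $d_k=-\omega_k$ is bounded, and $f(x_k)\to f^*$.*

*Proof.* Boundedness is enough. Indeed, let $\bar x$ be a cluster point. Passing to the limit in $f(x_{k+1})\le f(x_k-l\omega_k)$ gives $f(\bar x)\le f(\bar x-l\nabla f(\bar x))$ for all $l\ge0$. Hence $\nabla f(\bar x)=0$, and the decreasing values $f(x_k)$ tend to $f^*$.

For $n=1$, the method stops after one step. Let $n=2$, and place a minimizer at the origin. Successive gradients are orthogonal, so we may take $\omega_k$ parallel to the first axis for even $k$ and to the second axis for odd $k$. Let $a_k$ be the first coordinate of $x_k$. Convexity gives

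$$\omega_k^\top x_k>0,\qquad\omega_k^\top(x_j-x_k)\le0\quad(j>k).$$

Thus, for even $k$ and $j>k$, we have $a_j\le a_k$ if $a_k>0$, and $a_j\ge a_k$ if $a_k<0$. The positive terms of $\{a_{2k}\}$ are therefore bounded by the first positive term, and the negative terms by the first negative term. Since $a_{2k+1}=a_{2k+2}$, the first coordinate is bounded. The second is treated in the same way.

Now let $f$ be real-analytic, and let $x_*$ be a minimizer. If $v$ is a recession direction of the level sets, then $f(x_*+lv)=f^*$ for $l\ge0$, and by analyticity for all real $l$. So the recession cone is a subspace $V$, along which $f$ is constant. All gradients lie in $V^\perp$, and the iterates stay in $x_0+V^\perp$. Within this affine space the level sets have no nonzero recession direction, so they are bounded [17, Section 8]. □

## 3 | CONJUGATE GRADIENT METHODS

### 3.1 | Algorithm framework and properties

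We now use the directions (1) in Algorithm 1.

**Definition 1.** A rule for $\beta_k$ is *admissible* if there is a constant $M$ such that

$$0\le\beta_k\le M\beta_k^{\rm FR}$$

whenever $\omega_i^\top d_{i-1}=0$ for $1\le i\le k$ and $|\omega_k^\top\omega_{k-1}|<\frac15\|\omega_k\|^2$.

The last inequality says that Powell's orthogonality test for restarting [18] is not triggered. It implies $\frac45\beta_k^{\rm FR}\le\beta_k^{\rm PRP}\le\frac65\beta_k^{\rm FR}$, so all classical formulas are admissible. Admissibility survives restarts with $\beta_k=0$ at arbitrary times. The rule (2) is admissible whenever $\hat\beta_k$ is. This includes the Liu–Storey choice used in the experiments of [6].

### 3.2 | Convergence analysis

Fix an admissible rule and an integer $m\ge1$. We will make each gradient orthogonal to the last $m$ directions. It will have a small positive inner product with the direction before those, which leaves room for a minimizer.

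The gradient directions nearly cycle through orthonormal vectors. Kuruzov et al. [19] use exact cycles of this kind to show that certain subspace methods are not accelerated on strongly convex functions.

Put $p=m+1$ and $P=2p+1$, and work in $\mathbb R^{3m+4}=\mathbb R^P\times\mathbb R^p$. Let $e_k$ be the standard basis of the first factor, indexed modulo $P$, and let $e$ be the sum of these $P$ vectors. Let $w_k$, indexed modulo $p+1$, be the vertices of a centered regular simplex in the second factor. Scale them so that $\|w_k\|^2=p$ and $w_i^\top w_k=-1$ for $i\not\equiv k$. Define

$$r_k=2^{-4k},\quad\epsilon_k=2^{-Pk},\quad\lambda_k=2^{2k(k+1)},\quad\xi_k=\epsilon_k\epsilon_{k+p+1},\quad\gamma_k=\frac1{\epsilon_k\epsilon_{k-p}\lambda_{k-p}}.$$

Then

$$\epsilon_k^2=r_k^{p+1/2},\qquad\frac{\lambda_{k-1}}{\lambda_k}=r_k,\qquad\frac{\gamma_k}{\gamma_{k-1}}=2^{2P+4p}r_k. \tag{8}$$

In this construction the iterations are numbered from a large integer $K$ instead of from $0$. Terms involving earlier iterations are omitted. Constants in $O(\cdot)$ depend only on $m$ and $M$, and $K$ is chosen large in terms of them. Shifting an index by a bounded amount changes $r_k$ and $\epsilon_k$ only by such constants.

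We look for data of the form

$$x_K=0,\quad x_{k+1}=x_k+\lambda_kD_k,\quad b_k=\tfrac18+\gamma_k,\quad\omega_k=-\gamma_ku_k,\quad d_k=\gamma_kD_k, \tag{9}$$

where

$$u_k=e_k+\epsilon_kw_k+\xi_ke+\sum_{l=1}^{\min\{m,k-K\}}c_{kl}e_{k-l},\qquad0\le c_{kl}\le\epsilon_k\epsilon_{k-l}, \tag{10}$$

$$D_K=u_K,\qquad D_k=u_k+\theta_kD_{k-1},\qquad0\le\theta_k\le4M\gamma_k/\gamma_{k-1}. \tag{11}$$

For large $K$, these relations imply $1\le\|u_k\|\le2$, $\theta_k=O(r_k)$, $\|D_k\|\le4$ and $D_k=e_k+O(r_k)$.

**Lemma 3.** *For large $K$, the coefficients in (10) and (11) can be chosen so that $d_k$ is the direction produced by the rule from the data (9), and*

$$u_k^\top D_{k-l}=0\quad(1\le l\le m), \tag{12}$$

$$-\epsilon_k\epsilon_{k-p}\le u_k^\top D_{k-p}\le-\tfrac78\epsilon_k\epsilon_{k-p}, \tag{13}$$

$$u_k^\top D_{k-l}=O(\epsilon_k^2+r_k^{P-l})\quad(p<l\le2p). \tag{14}$$

*Proof.* We use induction on $k$. There is nothing to choose for $k=K$. Suppose the data are defined before index $k$, and let $u$ be any vector of the form (10), with coefficients $c_l$.

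Apart from the leading basis vector, the first-factor entries of $u$ are $O(\epsilon_k^2)$. Its second-factor entries are $O(\epsilon_k)$. The same holds for $u_{k-l}$ when $l\le2p$. Therefore

$$u^\top u_{k-l}=O(\epsilon_k^2)\qquad(1\le l\le2p).$$

Unrolling (11) back to $D_{k-P}$ gives

$$u^\top D_{k-l}=u^\top u_{k-l}+O(r_k\epsilon_k^2+r_k^{P-l})\qquad(1\le l\le2p). \tag{15}$$

This proves (14), whichever coefficients are chosen in (10).

For $l\le p$ we have $l+m<P$, so $e_k^\top u_{k-l}=\xi_{k-l}$. Also $w_k^\top w_{k-l}=-1$ and $r_k^{P-l}\le r_k^{1/2}\epsilon_k^2$. With the convention $c_p=0$, (15) becomes

$$u^\top D_{k-l}=c_l+\xi_k+\xi_{k-l}-\epsilon_k\epsilon_{k-l}+O(r_k^{1/2}\epsilon_k^2)\qquad(1\le l\le p). \tag{16}$$

In the same range, since $P\ge5$,

$$2^{-P(p+1)}\epsilon_k^2\le\xi_k+\xi_{k-l}\le\tfrac1{16}\epsilon_k\epsilon_{k-l}. \tag{17}$$

The equations (12) form a linear system for the $c_{kl}$. Its matrix has entries $e_{k-l'}^\top D_{k-l}$, so it equals the identity plus $O(r_k)$. Its right side is given by (16) with all $c_l=0$. Hence the system has a solution

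$$c_{kl}=\epsilon_k\epsilon_{k-l}-\xi_k-\xi_{k-l}+O(r_k^{1/2}\epsilon_k^2).$$

For large $K$, (17) shows that this solution obeys the bounds in (10). The case $l=p$ of (16) and (17) then gives (13).

It remains to apply the rule. We have $u_k^\top u_{k-1}=-\theta_{k-1}u_k^\top D_{k-2}=O(r_k\epsilon_k^2)$. By (8),

$$\frac{|\omega_k^\top\omega_{k-1}|}{\|\omega_k\|^2}=O(\epsilon_k^2)<\frac15.$$

The rule therefore returns a coefficient with $0\le\beta_k\le4M\gamma_k^2/\gamma_{k-1}^2$. Taking $\theta_k=\beta_k\gamma_{k-1}/\gamma_k$ gives (11). □

**Lemma 4.** *Let $x_*=e/\gamma_{K+m}$. For large $K$, the quantity $\Delta_{kj}=\gamma_ku_k^\top(x_j-x_k)$ satisfies:*

*(i) $\Delta_{kj}=0$ for $k-m\le j<k$;*

*(ii) $\Delta_{kj}\ge1/2$ for $j\le k-p$ and for $j=*$;*

*(iii) $\Delta_{kj}\ge\frac12+\frac12\gamma_k\xi_k\sum_{i=k+p+1}^{j-1}\lambda_i$ for $j>k$.*

*Proof.* Part (i) follows from (12). For $j\le k-p$,

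$$u_k^\top(x_j-x_k)=-\sum_{i=j}^{k-p}\lambda_i\,u_k^\top D_i.$$

By (13), the term $i=k-p$ contributes at least $7/(8\gamma_k)$. By (14), a term $i=k-l$ with $p<l\le2p$ has size

$$\lambda_{k-p}\,O\big(r_k^{l-p}(\epsilon_k^2+r_k^{P-l})\big)=O(r_k^{1/2}/\gamma_k).$$

All terms with $i\le k-P$ together have size

$$O(\lambda_{k-P})=O(r_k^{p+1}\lambda_{k-p})=O(r_k^{1/2}/\gamma_k).$$

Thus $\Delta_{kj}\ge1/2$.

Since $u_k^\top e\ge1$, we also have $\Delta_{k*}\ge\Delta_{kK}+\gamma_k/\gamma_{K+m}$. This is at least $1$ for $k\le K+m$, and at least $1/2$ for larger $k$. Part (ii) follows.

For (iii), we first estimate $u_k^\top u_i$ for $i>k$. If $i\le k+m$, then (12) and (13) give

$$u_i^\top u_k=u_i^\top D_k-\theta_ku_i^\top D_{k-1}\ge0.$$

For every $i$, nonnegativity of the first-factor entries gives

$$u_k^\top u_i\ge\xi_k+\epsilon_k\epsilon_i\,w_k^\top w_i.$$

This is at least $-\epsilon_k\epsilon_{k+p}$ for $i=k+p$, at least $\xi_k$ for $i=k+p+1$, and at least $\xi_k/2$ for larger $i$.

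Now $u_k^\top D_k=\|u_k\|^2\ge1$. Applying (11) successively, with $0\le\theta_i=O(r_i)$, we obtain

$$u_k^\top D_i\ge\begin{cases}0,&k<i\le k+m,\\ -\epsilon_k\epsilon_{k+p},&i=k+p,\\ \xi_k/2,&i\ge k+p+1.\end{cases}$$

So the sum $\sum_{i=k}^{j-1}\lambda_iu_k^\top D_i$ has at most one negative term. By (8), the size of that term is at most

$$\epsilon_k\epsilon_{k+p}\lambda_{k+p}=O(r_k^{1/2}\lambda_k)\le\lambda_k/2.$$

Since $\gamma_k\lambda_k\ge1$, part (iii) follows. □

**Theorem 3.** *For every admissible rule and every $m\ge1$, there are a function $f$ on $\mathbb R^{3m+4}$ satisfying Assumptions 1 and 2 and a starting point for which Algorithm 1 gives*

$$\|x_k\|\to\infty,\qquad\omega_k\to0,\qquad f(x_k)\ge f^*+\tfrac18\quad\text{for all }k.$$

*Moreover, $x_{k+1}$ is the unique minimizer of $f$ on $x_k+\operatorname{span}\{d_k,\dots,d_{k-m+1}\}$, where directions before the first iteration are omitted. In particular, each admissible rule fails in $\mathbb R^7$.*

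*Proof.* Use the data (9), with $K$ so large that also $\gamma_k\le1/8$ and $\gamma_{k+1}\le\gamma_k/2$. We have $\Gamma_{kj}=b_j-b_k+\Delta_{kj}$.

In case (i) of Lemma 4, $\Gamma_{kj}\ge\gamma_j/2$. In cases (ii) and (iii), $\Gamma_{kj}\ge1/4$. Also $\Gamma_{*j}\ge1/8$. Since $\|\omega_k\|\le2\gamma_k$, condition (4) holds with $\rho=1/8$. Condition (5) follows from Lemma 4(iii), because $\|x_j-x_k\|\le8\lambda_{j-1}$ for $j>k$.

Let $f$ be given by Lemma 1. By (12) and $\nabla^2f(x_{k+1})\succ0$, the point $x_{k+1}$ is the unique minimizer on the stated affine space. It is therefore also the unique minimizer on the search ray. By Lemma 3 and induction, Algorithm 1 generates exactly the data (9). The remaining assertions follow from (9). □

**Corollary 1.** *Each of the following failures occurs for a function satisfying Assumptions 1 and 2 and a suitable starting point. Here failure means $f(x_k)\ge f^*+1/8$ for all $k$.*

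*(i) All classical CG methods with exact line search fail on one and the same function on $\mathbb R^{10}$.*

*(ii) For $\mu\ge1$, the method that minimizes $f$ over $x_k$ plus the span of $\omega_k$ and the last $\mu$ steps [20, 21] fails in $\mathbb R^{3\mu+7}$.*

*(iii) For $\mu\ge1$, limited-memory BFGS [22] with $\mu$ stored pairs, initial matrices $\tau_kI$ with $\tau_k>0$, and exact line search fails in $\mathbb R^{3\mu+7}$.*

*Proof.* For (i), apply Theorem 3 to FR with $m=2$. Since $\omega_{k-1}\in\operatorname{span}\{d_{k-1},d_{k-2}\}$, we have $\omega_k\perp\omega_{k-1}$. All classical coefficients then equal $\beta_k^{\rm FR}$.

For (ii), apply Theorem 3 with $\beta_k=0$ and $m=\mu+1$.

For (iii), apply it to FR with $m=\mu+1$. We use the familiar relation between BFGS and CG [23]. For every stored pair $(s_i,y_i)$, where $s_i=x_{i+1}-x_i$, we have $s_i^\top\omega_k=0$. The BFGS update by this pair therefore satisfies

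$$H^+\omega_k=\Big(I-\frac{s_iy_i^\top}{s_i^\top y_i}\Big)H\omega_k.$$

Also $\omega_k\perp\omega_i$ for $k-\mu\le i<k$, so $y_i^\top\omega_k=0$ for all stored pairs except the last. Hence

$$-H_k\omega_k=\tau_k\Big(-\omega_k+\frac{y_{k-1}^\top\omega_k}{y_{k-1}^\top d_{k-1}}d_{k-1}\Big)=\tau_k\big(-\omega_k+\beta_k^{\rm FR}d_{k-1}\big).$$

By induction, the iterates are those of FR. □

*Remark 2.* With $\mu=1$, part (ii) shows that even the coefficient giving the greatest decrease at each step does not prevent failure. By contrast, minimizing over $x_0$ plus the span of *all* previous gradients gives the rate $O(L\|x_0-x_*\|^2/k^2)$ when $\nabla f$ is $L$-Lipschitz [24].

### 3.3 | Convergence rate analysis

Suppose that Assumption 1 holds, that $\nabla f$ is $L$-Lipschitz, and that the initial level set has diameter $D$. Under (3), an exact step decreases $f$ by at least $c^2\|\omega_k\|^2/(2L)$. This gives the standard estimate $f(x_k)-f^*\le2LD^2/(c^2k)$.

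We now show that no rate at all survives when $D$ is replaced by the initial distance to a minimizer. Admissibility is not needed, so the result covers every deterministic choice of the free coefficient in (2).

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $c\in(0,1]$, every rule satisfying (3) and every $N$, there is a function $f$ on $\mathbb R^3$ such that:*

*(i) $f$ satisfies Assumptions 1 and 2, has bounded level sets, and has a $(C/c)$-Lipschitz gradient;*

*(ii) $f$ has a minimizer $x_*$ with $\|x_*\|\le6$, and $f(0)-f^*=3$;*

*(iii) the first $N$ steps of Algorithm 1 from $x_0=0$ are unique, and $f(x_N)-f^*\ge1$.*

*Proof.* We may assume $N\ge2$. Put $\kappa=c/20$ and $\lambda_k=\kappa^{k-N}$ for $1\le k\le N$. Let $\lambda_0$ be large in terms of $c$ and $N$. Set

$$\gamma_0=\gamma_1=1,\quad b_0=3,\quad b_1=2,\qquad\gamma_k=\kappa^{k+N},\quad b_k=1+\tfrac c4\gamma_k\lambda_k\quad(2\le k\le N).$$

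We prescribe $\omega_k=-\gamma_ku_k$ with unit vectors $u_k$. Let $D_k$ be the normalized direction returned by the rule, and put $x_{k+1}=x_k+\lambda_kD_k$.

Choose $u_0$ arbitrarily, choose $u_1\perp u_0,D_0$, and set $x_*=4(u_0+u_1)$. For $k\ge2$, choose $u_k$ so that

$$u_k\perp D_{k-1},\qquad u_k^\top D_0=-c/2.$$

To see that this is possible, note that $u_{k-1}^\top D_{k-1}\ge c$ and $|u_{k-1}^\top D_0|\le c/2$. The component of $D_{k-1}$ orthogonal to $D_0$ therefore has norm at least $c/2$. The projection of $D_0$ onto the plane $D_{k-1}^\perp$ has the same norm, so a suitable unit vector exists in that plane.

For $1\le k<j$,

$$\|x_j-x_k\|\le2\lambda_k,\qquad u_k^\top(x_j-x_k)\ge(c-2\kappa)\lambda_k\ge c\lambda_k/2.$$

We check (4) in each case, taking $\lambda_0$ large where it appears.

- For $k=0$: $\Gamma_{0*}=1$, and $\Gamma_{0j}\ge-2+c\lambda_0-2\lambda_1\ge1$ for $j\ge1$.
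- For $k=1$: $\Gamma_{10}=1$, $\Gamma_{1*}=2$, and $\Gamma_{1j}\ge-1+c\lambda_1/2\ge1$ for $j\ge2$.
- For $k\ge2$ and $j\in\{0,*\}$: $\Gamma_{kj}\ge-2+\gamma_k(c\lambda_0/2-2\lambda_1-6)\ge1$.
- For $k\ge2$ and $j=1$: $\Gamma_{k1}\ge1-\frac c4\kappa^4-2\kappa^3\ge\frac12$.
- For $2\le j<k$: $\Gamma_{kj}\ge\gamma_j\lambda_j\big(\frac c4(1-\kappa^2)-2\kappa\big)\ge c\gamma_j/8$.
- For $2\le k<j$: $\Gamma_{kj}\ge c\gamma_k\lambda_k/4\ge c\gamma_k/4$.
- For $k=*$: $\Gamma_{*j}=b_j\ge1$.

Thus (4) holds with $\rho=c/16$. Condition (5) is automatic for finitely many points. Lemma 1 supplies $f$, and the relation $\omega_{k+1}\perp D_k$ shows that each prescribed step is the unique exact step. □

For comparison, we record an elementary positive statement, for which we claim no novelty. It concerns the Wolfe conditions with $0<\sigma_1<\sigma_2<1$:

$$f(x_{k+1})\le f(x_k)+\sigma_1l_k\omega_k^\top d_k,\qquad\omega_{k+1}^\top d_k\ge\sigma_2\omega_k^\top d_k. \tag{18}$$

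**Proposition 1.** *Under Assumption 1, every infinite sequence $x_{k+1}=x_k+l_kd_k$ with $l_k>0$ that satisfies (3) and (18) has $f(x_k)\to f^*$.*

*Proof.* Suppose instead that $f(x_k)\ge f^*+\delta$ for all $k$, with $\delta>0$. Let $x_*$ be a minimizer and put $R_k=\|x_k-x_*\|$. Convexity gives $\|\omega_k\|\ge\delta/R_k$, so

$$f(x_k)-f(x_{k+1})\ge\sigma_1c\delta\,\frac{\|x_{k+1}-x_k\|}{R_k}.$$

The fractions on the right are summable. Since $R_{k+1}\le R_k(1+\|x_{k+1}-x_k\|/R_k)$, the sequence $R_k$ is bounded. Hence the step lengths are summable, and $x_k$ converges.

The second inequality of (18) gives $(1-\sigma_2)c\|\omega_k\|\le\|\omega_{k+1}-\omega_k\|\to0$. This contradicts $\|\omega_k\|\ge\delta/R_k$. □

*Remark 3.* Exact steps satisfy the second inequality of (18), and they decrease $f$ at least as much as any other step along the same ray. What our examples lack is the first inequality, which requires a long step to earn a proportionally large decrease.

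## 4 | CONCLUSIONS

Under exact line search, convexity, smoothness and the existence of a minimizer do not ensure that the classical descent methods approach the minimum value. Steepest descent can fail precisely in dimensions three and higher. Every admissible CG rule can fail in dimension seven, and limited-memory BFGS and finite-memory subspace minimization can fail in dimensions linear in the memory. In each of these examples the gradients tend to zero, so the usual conclusion of a CG convergence theorem holds while the problem remains unsolved.

Three questions are left open. (i) What is the least dimension in which FR or PRP can fail? (ii) For a rule of the form (2) that is not admissible, Theorem 4 excludes a uniform rate, but its function depends on the horizon. Does each such rule also fail on a single function? (iii) Theorem 1 is stable under changes of the starting point. Can the failure also be made stable under small errors in each line search?
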